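\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[scale=0.8]{geometry}
\usepackage[parfill]{parskip}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}

\title{Nonlinear Acceleration with Few Secant Equations:\\ Krylov Bounds and Exact Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On affine problems, Scieur's Generalized Nonlinear Acceleration gives a Krylov bound for quasi-Newton methods that satisfy all past secant equations. We extend this bound to rank-one methods that satisfy only the last $q$ of them, for every $q\ge1$. For Type-II updates on a contraction, $k$ unit steps do at least as well as $\lfloor qk/(q+1)\rfloor$ steps of GMRES, with no symmetry assumption. When the preconditioner is small, we also determine the residual from both sides: up to a factor close to one, uniformly in the dimension and in $m$, a run of $(q+1)m$ steps is worth $m$ plain steps followed by $qm$ steps of GMRES. In this regime we obtain the exact worst-case rate on symmetric problems, for every $q$ and every condition number. The case $q=1$ is Broyden's second method of 1965.
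\end{abstract}

\section{Introduction}

Many numerical schemes repeat a single map,
\[
    y_{k+1}=g(y_k),
\]
in order to approach a point with $x^*=g(x^*)$. Gradient descent is the standard example. Quasi-Newton (qN) methods try to speed up this process by applying a matrix to the residual,
\begin{equation}\label{eq:step}
    y_{k+1}=y_k-H_kr_k,\qquad r_k=g(y_k)-y_k .
\end{equation}
The matrix starts from a preconditioner $H_0=P$ and is fitted to some of the \emph{secant equations}
\begin{equation}\label{eq:secant}
    H_k(r_{i+1}-r_i)=y_{i+1}-y_i,\qquad i<k .
\end{equation}

Suppose that $g$ is affine with Jacobian $G$. Methods that enforce \eqref{eq:secant} for \emph{all} $i<k$ are closely tied to Krylov methods. Anderson acceleration \cite{anderson} is such a method \cite{eyert,fangsaad}, and Walker and Ni \cite{walkerni} relate it to GMRES \cite{gmres}. Scieur \cite{scieur} treats these schemes as instances of one algorithm, Generalized Nonlinear Acceleration (GNA); see also \cite{slpb}. His main theorem, stated for symmetric $G$, bounds the residual after $k$ calls to $g$ by
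\begin{equation}\label{eq:scieur}
    \|I-(G-I)P\|\;\min_{\deg p\le k-1,\ p(1)=1}\|p(G)r_0\|_W ,
\end{equation}
from which the Chebyshev rate follows.

The classical updates of Broyden \cite{broyden} enforce only the latest secant equation. As pointed out in \cite[Section 6.4]{scieur}, the proof of \eqref{eq:scieur} does not apply to them. Their theory is of a different kind. Gay \cite{gay} proved termination within $2d$ steps in dimension $d$, and O'Leary \cite{oleary} explained it by showing that the residuals lie in nested subspaces. Neither result gives a rate. Superlinear convergence \cite{bdm} was made explicit by Lin, Ye and Zhang \cite{lyz}, through a Frobenius norm that typically grows like $\sqrt d$.

\textbf{Contributions.} We study rank-one methods that satisfy the last $q$ secant equations. Write $E=I-(G-I)P$.
\begin{itemize}
\item We bound the residual of the Type-II method by $\|E\|_W^m\min_p\|p(E)r_0\|_W$, where $m=\lceil k/(q+1)\rceil$ and $\deg p\le k-m$ (Theorem~\ref{thm:krylov}). The matrices $G$ and $P$ need not be symmetric. For $q\ge k-1$ and scalar $P$, this is \eqref{eq:scieur} for online GNA.
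\item For $\|(G-I)P\|_W\le 1/(200q)$, we replace the upper bound by a two-sided estimate that holds on every instance. The factor $E^m$ moves inside the norm, and the relative error does not accumulate along the run (Theorem~\ref{thm:twosided}).
\item We deduce a closed formula for the worst-case rate in the symmetric setting of \cite{scieur}, for mixing parameters up to $1/(200q)$. This threshold depends neither on the dimension nor on the condition number (Theorem~\ref{thm:rate}).
\end{itemize}

\textbf{Paper Organization.} Section~\ref{sec:algo} describes the methods and Section~\ref{sec:rate} states the results. Sections~\ref{sec:aa} to~\ref{sec:kry} relate them to Anderson, quasi-Newton and Krylov methods. Appendix~\ref{app} contains the proofs.

\subsection{Notations and Assumptions}

As in \cite{scieur}, arithmetic is exact and the map is affine,
\[
    g(x)=G(x-x^*)+x^*,\qquad x\in\R^d .
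\]
Given $W\succ0$, we set $\|v\|_W=(v^TWv)^{1/2}$ and use the same symbol for the induced matrix norm. The $W$-orthogonal projector onto a subspace $\mathcal S$ is $\Pi_{\mathcal S}$. We make two standing assumptions.
\begin{itemize}
\item The matrix $G-I$ is invertible.
\item There is no breakdown, meaning that every $H_k$ is invertible. For our main algorithm this is automatic when $\|E\|_W<1$ (Proposition~\ref{prop:algo}).
\end{itemize}

\paragraph{Polynomial Notation.} We write $\cP_n$ for the set of real polynomials of degree at most $n$ with $p(1)=1$. If $P=-\beta I$ with $\beta\neq0$, then $E=I-\beta(I-G)$, so that $\{p(E):p\in\cP_n\}=\{p(G):p\in\cP_n\}$. The value $\beta=1$ gives $E=G$.

\subsection{Residuals and Error Matrices}

Define
\[
    E_k=I-(G-I)H_k,\qquad \Delta y_k=y_{k+1}-y_k,\qquad z_k=r_{k+1}-r_k,\qquad
    \cZ(i,l)=\operatorname{span}\{z_h:i\le h<l\},
\]
with $z_h=0$ for $h<0$. Thus $E_0=E$. Since $r_k=(G-I)(y_k-x^*)$, the step \eqref{eq:step} gives
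\begin{equation}\label{eq:basic}
    r_{k+1}=E_kr_k,\qquad z_k=(G-I)\Delta y_k=(E_k-I)r_k,\qquad E_kz_k=(E_k-I)r_{k+1}.
\end{equation}
The secant equation \eqref{eq:secant} is equivalent to $E_kz_i=0$.

\section{Nonlinear Acceleration with \texorpdfstring{$q$}{q} Secants}\label{sec:algo}

Fix an integer $q\ge1$. A \emph{$q$-secant method} combines \eqref{eq:step} with the rank-one update
\begin{equation}\label{eq:update}
    H_{k+1}=H_k+(\Delta y_k-H_kz_k)w_k^T,\qquad w_k^Tz_k=1,\qquad w_k^Tz_i=0\quad(k-q<i<k).
\end{equation}
If $r_{k+1}=0$, the problem is solved and we take $w_k=0$ instead, so that all sequences are defined for every $k$. Such updates are classical \cite{barnes,broyden,gayschnabel,eyert}, and only their analysis is new here. Algorithm~\ref{algo} is the Type-II member of the family.

\begin{algorithm}[htb]
\caption{Type-II acceleration with $q$ secants}\label{algo}
\begin{algorithmic}
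\STATE \textbf{Data:} Starting point $y_0$.
\STATE \textbf{Parameters:} Weight $W\succ0$, preconditioner $H_0=P$, integer $q\ge1$.
\STATE For $k=0,1,\dots$
\STATE \textbf{1.} Set $y_{k+1}=y_k-H_kr_k$ and evaluate $r_{k+1}$. Stop if it vanishes.
\STATE \textbf{2.} Set $v_k=z_k-\Pi_{\cZ(k+1-q,k)}z_k$.
\STATE \textbf{3.} Apply \eqref{eq:update} with $w_k=Wv_k/\|v_k\|_W^2$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:algo}
In Algorithm~\ref{algo}, $v_k\ne0$ whenever $r_{k+1}\neq0$. Let $\hat v_k=v_k/\|v_k\|_W$ in that case and $\hat v_k=0$ otherwise. Then
\begin{equation}\label{eq:proj}
    E_{k+1}=E_k(I-\hat v_k\hat v_k^TW)=E_k\big(I-\Pi_{\cZ(k+1-q,k+1)}\big).
\end{equation}
In particular $\|E_k\|_W\le\|E\|_W$ for all $k$. If $\|E\|_W<1$, no breakdown occurs.
\end{proposition}

Appendix~\ref{app:structure} gives the short proof.

\subsection{Choice of \texorpdfstring{$W$}{W}}

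Both weights considered in \cite{scieur} are available. With $W=I$ and $q=1$, Algorithm~\ref{algo} is Broyden's Type-II (or ``bad'') method. If $G$ is symmetric and $G\prec I$, we may also take $W=(I-G)^{-1}$. No inversion is needed, because $Wz_i=-\Delta y_i$. For $q=1$ this gives $w_k=\Delta y_k/(\Delta y_k^Tz_k)$, an update found in \cite{pearson}.

\subsection{Computational Complexity}

The update can be written $H_{k+1}=H_k(I-r_{k+1}w_k^T)$. Applying $H_k$ therefore takes one product with $P$ and $O(kd)$ operations, and Step~2 is a least-squares problem with at most $q-1$ unknowns. The parameter $q$ limits the number of equations enforced. It does not limit the storage, since old corrections stay in $H_k$.

\section{Rate of Convergence}\label{sec:rate}

\subsection{A Krylov Bound for Every \texorpdfstring{$q$}{q}}

Our first result says that discarding old secant equations costs one polynomial degree every $q+1$ steps.

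\begin{theorem}\label{thm:krylov}
Let $k\ge1$ and $m=\lceil k/(q+1)\rceil$. The residuals of Algorithm~\ref{algo} satisfy
\begin{equation}\label{eq:krylov}
    \|r_k\|_W\;\le\;\|I-(G-I)P\|_W^{\,m}\;\min_{p\in\cP_{k-m}}\|p(E)r_0\|_W .
\end{equation}
Every $q$-secant method satisfies the same bound with $\max_{i<k}\|E_i\|_W$ in place of $\|I-(G-I)P\|_W$, and reaches $x^*$ within $d+\lceil d/q\rceil$ steps.
\end{theorem}

The proof, in Appendix~\ref{app:krylov}, follows affine hulls of consecutive residuals. Each $E_i$ maps one such hull onto a later one with $q$ fewer generators.

\subsection{Chebyshev Acceleration}

By the \emph{symmetric setting} we mean
\begin{equation}\label{eq:sym}
    G=G^T,\qquad 0\preceq G\preceq(1-\kappa)I,\qquad 0<\kappa<1,\qquad P=-\beta I,\qquad
    \xi=\frac{1-\sqrt\kappa}{1+\sqrt\kappa}.
\end{equation}
The rescaled Chebyshev polynomial in $\cP_n$ has maximum modulus $2\xi^n/(1+\xi^{2n})$ on $[0,1-\kappa]$ \cite{golubvarga}. (The factor $2$ is missing from the formula in \cite{scieur}.) If $W$ commutes with $G$, then $\|p(G)\|_W=\|p(G)\|_2$ for every polynomial $p$, and $\|E\|_W<1$ for $0<\beta<2$. Theorem~\ref{thm:krylov} thus gives the following.

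\begin{corollary}\label{cor:cheb}
Assume \eqref{eq:sym}, $0<\beta<2$ and $WG=GW$. Then Algorithm~\ref{algo} does not break down, and
\[
    \|r_k\|_W\le\frac{2\xi^n}{1+\xi^{2n}}\|r_0\|_W,\qquad n=\Big\lfloor\frac{qk}{q+1}\Big\rfloor .
\]
\end{corollary}

Since $\xi\le e^{-2\sqrt\kappa}$, a single secant already gives $\|r_k\|_W\le\eta\|r_0\|_W$ for $k\ge1+\kappa^{-1/2}\log(2/\eta)$. This needs no line search and no estimate of $\kappa$.

\subsection{A Two-Sided Estimate}

In \eqref{eq:krylov}, each lost degree is replaced by the norm of $E$. The next theorem shows that, for a small preconditioner, it is really replaced by the matrix $E$ itself.

\begin{theorem}\label{thm:twosided}
Assume that $\eps:=\|(G-I)P\|_W\le 1/(200q)$, and set
\[
    \mu_m=\min_{p\in\cP_{qm}}\|E^mp(E)r_0\|_W .
\]
For every $m\ge1$, Algorithm~\ref{algo} satisfies
\begin{equation}\label{eq:twosided}
    (1-30\eps)\,\mu_m^2\;\le\;\|r_{(q+1)m}\|_W^2\;\le\;(1+30\eps)\,\mu_m^2 .
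\end{equation}
\end{theorem}

Neither symmetry nor contractivity is required, and any preconditioner can be scaled to meet the condition on $\eps$. The main point is that the constants do not depend on $m$. Each step perturbs the process at order $\eps$, so a step-by-step comparison would allow a factor $(1+O(\eps))^m$, which would overwhelm the Chebyshev decay when $\sqrt\kappa\ll\eps$. Appendix~\ref{app:twosided} avoids this loss through an energy identity for the whole run.

The theorem also shows that \eqref{eq:krylov} is sharp at $k=(q+1)m$. Take \eqref{eq:sym} with $d=qm+1$, distinct eigenvalues, and $r_0$ having a nonzero component on each eigenvector. For small $\beta>0$ we get $r_k\ne0$, although some $p\in\cP_{qm+1}$ annihilates $r_0$. So the degree cannot be raised. As $\beta\to0$, the ratio of the two sides of \eqref{eq:krylov} tends to one, so the constant cannot be lowered.

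\subsection{Exact Worst-Case Rate}

Fix $\kappa$, $\beta$, $q$ and $W=I$. Let $\rho_k$ be the supremum of $\|r_k\|_2/\|r_0\|_2$ for Algorithm~\ref{algo}, over all dimensions, all $G$ satisfying \eqref{eq:sym}, and all $y_0\ne x^*$.

\begin{theorem}\label{thm:rate}
Let $0<\kappa<1$ and $0<\beta\le1/(200q)$. Define
\[
    \omega=\frac{\sqrt{1-\beta\kappa}-\sqrt{1-\beta}}{\sqrt{1-\beta\kappa}+\sqrt{1-\beta}},
    \qquad
    \tau=\xi\left(\frac{1+\omega\xi}{\xi+\omega}\right)^{1/(q+1)} .
\]
Whenever $k$ is a multiple of $q+1$,
\[
    0.9\,\tau^k\le\rho_k\le17\,\tau^k .
\]
Consequently $\lim_{k\to\infty}\rho_k^{1/k}=\tau$.
\end{theorem}

Appendix~\ref{app:rate} contains the proof. The rate satisfies $\xi<\tau<\xi^{q/(q+1)}$, and as $\kappa\to0$,
\[
    \tau=1-2\sqrt\kappa\left(1-\frac{\sqrt{1-\beta}}{q+1}\right)+O(\kappa).
\]
In this regime, every finite $q$ gives the optimal order $\sqrt\kappa$, and no finite $q$ gives the optimal factor $\xi$. We have not optimized the threshold on $\beta$. Beyond it, Corollary~\ref{cor:cheb} still applies, but we do not determine the exact rate.

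\section{Connections with Anderson Acceleration}\label{sec:aa}

For $k\ge1$, let $Y$ and $R$ have columns $y_i$ and $r_i$, with $\max(k-q,0)\le i\le k$. Let $\gamma_W$ minimize $\|R\gamma\|_W$ subject to $\mathbf 1^T\gamma=1$. Then $R\gamma_W=(I-\Pi_{\cZ(k-q,k)})r_k$, and \eqref{eq:proj} gives $r_{k+1}=E_{k-1}R\gamma_W$. Equivalently,
\[
    y_{k+1}=(Y-H_{k-1}R)\gamma_W .
\]
So Algorithm~\ref{algo} is the GNA step of \cite{scieur} on the last $q+1$ iterates, with the previous qN matrix as preconditioner. For $k\le q$ the subspaces in \eqref{eq:proj} are nested, hence $E_k=E(I-\Pi_{\cZ(0,k)})$ and $H_{k-1}$ can be replaced by $P$. This is online GNA, which corresponds to $m=1$ in Theorem~\ref{thm:krylov}.

Windowed Anderson acceleration instead returns to $P$ at every step. It is a different method, analyzed in \cite{glz,lz}, and our results do not apply to it.

\section{Connections with Quasi-Newton Methods}

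\subsection{Broyden Methods}

The Type-II method is covered by all of Section~\ref{sec:rate}. The Type-I method is the $1$-secant method with
\[
    w_k=H_k^T\Delta y_k/(\Delta y_k^TH_kz_k).
\]
Theorem~\ref{thm:krylov} applies to it, but only with the factor $\max_i\|E_i\|_W$, and Corollary~\ref{cor:cheb} is false for it. To see this, take
\[
    G=\operatorname{diag}(14/15,\,0),\qquad\beta=15/8,\qquad r_0=(\sqrt6,1)^T,\qquad u=(\sqrt6,-1)^T .
\]
Then $E=\operatorname{diag}(7/8,-7/8)$, $H_1=-\beta(I+ur_0^T/3)$, the step $\Delta y_1$ is parallel to $u$, and $r_2\ne0$. The denominator of $w_1$ is a multiple of
\[
    u^T(I+ur_0^T/3)(I-E)u=\tfrac{21}{8}-\tfrac73\cdot\tfrac98=0,
\]
so the method breaks down. We do not settle whether Type-I accelerates for all $\beta\in(0,1]$. Rank-two updates such as BFGS and DFP are also outside our analysis.

\subsection{Comparison with Previous Work}

The closest results are \eqref{eq:scieur} and the termination theorem of Gay \cite{gay}. Theorem~\ref{thm:krylov} contains the online form of the first when $q\ge k-1$, and the unit-step form of the second when $q=1$ and $k=2d$. The algebra in Lemma~\ref{lem:structure}(i)--(ii), and the idea that one dimension is removed every two steps when $q=1$, come from \cite{gay,oleary}. We add the comparison with residual polynomials, from above and from below.

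The inequality $\|E_k\|\le\|E\|$ for Type-II updates is classical \cite{bdm}. In the symmetric setting with $\beta\le1$ it yields only the rate $1-\beta\kappa$. The bound of \cite{lyz} for the Type-II method has the form $(O(\|E\|_F)/\sqrt k)^k$ on affine problems. It is proved for small $\|E\|_F$, and an expression of this form is informative only once $k\gtrsim\|E\|_F^2$. On the other hand, it covers nonlinear maps locally, which we do not. Deuflhard, Freund and Walter \cite{dfw} study both Broyden updates as linear solvers with line searches, whereas all our steps have unit length.

\section{Connections with Krylov Methods}\label{sec:kry}

The quantity $\min_{p\in\cP_n}\|p(E)r_0\|_2$ is the residual norm after $n$ steps of GMRES with right preconditioner $P$. By Lemma~\ref{lem:structure}(iv), $r_k=p(E)r_0$ for some $p\in\cP_k$. For $W=I$ and $\|E\|_2<1$, Algorithm~\ref{algo} therefore satisfies
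\[
    \|r_k^{\rm GMRES}\|_2\le\|r_k\|_2\le\big\|r^{\rm GMRES}_{\lfloor qk/(q+1)\rfloor}\big\|_2 .
\]
Any GMRES estimate, such as one based on eigenvalue clusters or on the numerical range, transfers in this way. In the symmetric setting with $W=(I-G)^{-1}$, the same comparison holds with conjugate gradients, for the energy norm of the error.

The number $\mu_m$ in Theorem~\ref{thm:twosided} is the residual norm of GMRES in the $W$-norm, run for $qm$ steps after $m$ steps of $y\mapsto y-P(g(y)-y)$. The pattern of $q$ dimensions per $q+1$ products is also that of the IDR($q$) method \cite{idr}, which uses fixed test vectors.

\appendix

\section{Missing Proofs}\label{app}

\subsection{Structure of the Updates and Proof of Proposition~\ref{prop:algo}}\label{app:structure}

\begin{lemma}\label{lem:structure}
For every $q$-secant method, all $0\le k\le l$ and all $n\ge0$:
\begin{enumerate}
\item[(i)] $E_{k+1}=E_k(I-z_kw_k^T)$, and $E_k$ vanishes on $\cZ(k-q,k)$;
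\item[(ii)] $\R E_kz_k=\R z_{k+1}$, so the range of $E_k-E_{k+1}$ lies in $\R z_{k+1}$;
\item[(iii)] $E_k\cZ(k-q,l)=E_k\cZ(k,l)=\cZ(k+1,l+1)$;
\item[(iv)] $\cZ(0,n)=\operatorname{span}\{E^iz_0:0\le i<n\}$ and $r_0+\cZ(0,n)=\{p(E)r_0:p\in\cP_n\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Multiply \eqref{eq:update} by $G-I$ and use $(G-I)(\Delta y_k-H_kz_k)=E_kz_k$ to get the formula. The second claim follows by induction. For $k-q<i<k$ we have $E_{k+1}z_i=E_kz_i=0$. Also $E_{k+1}z_k=0$: if $r_{k+1}\neq0$ this follows from $w_k^Tz_k=1$, and otherwise from \eqref{eq:basic}.

(ii) By \eqref{eq:basic} and (i),
\[
    z_{k+1}=(E_{k+1}-I)r_{k+1}=(1-w_k^Tr_{k+1})\,E_kz_k .
\]
If $r_{k+1}\ne0$, then $z_{k+1}\ne0$ because $E_{k+1}-I=-(G-I)H_{k+1}$ is invertible. If $r_{k+1}=0$, both $z_{k+1}$ and $E_kz_k$ vanish.

(iii) The first equality follows from (i). For $i\ge k$, (ii) gives
\[
    E_kz_i=E_iz_i+\sum_{h=k}^{i-1}(E_h-E_{h+1})z_i\in E_iz_i+\cZ(k+1,i+1),
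\]
where $E_iz_i$ spans $\R z_{i+1}$. The second equality follows by induction on $l$.

(iv) By (iii), $\cZ(0,n+1)=\R z_0+E\cZ(0,n)$, which gives the first formula. The second follows from $z_0=(E-I)r_0$, since $\cP_n$ consists of the polynomials $1+(\lambda-1)f(\lambda)$ with $\deg f<n$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:algo}]
Suppose the algorithm has reached an invertible $H_k$. By Lemma~\ref{lem:structure}(i), $E_k$ vanishes on $\cZ(k+1-q,k)$. Hence $E_kv_k=E_kz_k=(E_k-I)r_{k+1}$.

If $r_{k+1}\ne0$, this shows that $v_k\ne0$ and gives the first equality in \eqref{eq:proj}. The second holds because $\Pi_{\cZ(k+1-q,k+1)}=\Pi_{\cZ(k+1-q,k)}+\hat v_k\hat v_k^TW$. If $r_{k+1}=0$, all three matrices in \eqref{eq:proj} equal $E_k$.

In both cases $\|E_{k+1}\|_W\le\|E_k\|_W$. If $\|E\|_W<1$, it follows that $(G-I)H_{k+1}=I-E_{k+1}$ is invertible, and the induction continues.
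\end{proof}

\subsection{Proof of Theorem~\ref{thm:krylov}}\label{app:krylov}

For $i\le l$ and $l\ge0$, let $\cA(i,l)=r_l+\cZ(i,l)$. This is the affine hull of the residuals $r_h$ with $\max(i,0)\le h\le l$. Let $D(i,l)$ be its $W$-distance to the origin.

For $0\le i\le l$ we have $\cA(i-q,l)=r_i+\cZ(i-q,l)$. Lemma~\ref{lem:structure}(iii) gives
\[
    E_i\,\cA(i-q,l)=r_{i+1}+\cZ(i+1,l+1)=\cA(i+1,l+1),
\]
and therefore
\[
    D(i+1,l+1)\le\|E_i\|_W\,D(i-q,l).
\]
Apply this with $i=k-1-j(q+1)$ and $l=k-1-j$, for $j=0,\dots,m-1$. These indices satisfy $0\le i\le l$ by the definition of $m$. We obtain
\[
    \|r_k\|_W=D(k,k)\le\Big(\max_{i<k}\|E_i\|_W\Big)^m D\big(k-m(q+1),\,k-m\big).
\]
Since $k-m(q+1)\le0$, the last affine hull is $r_0+\cZ(0,k-m)$, which Lemma~\ref{lem:structure}(iv) identifies. For Algorithm~\ref{algo}, the maximum equals $\|E\|_W$ by Proposition~\ref{prop:algo}.

Finally, let $k=d+\lceil d/q\rceil$. Then $k\le(q+1)\lceil d/q\rceil$, so $k-m\ge d$. The characteristic polynomial of $E$ does not vanish at $1$. After normalization it belongs to $\cP_{k-m}$, whence $r_k=0$. \qed

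\subsection{Proof of Theorem~\ref{thm:twosided}}\label{app:twosided}

Replacing $r_k$ by $W^{1/2}r_k$ and $E_k$ by $W^{1/2}E_kW^{-1/2}$, we may assume $W=I$. We use throughout
\[
    \|E-I\|=\eps\le0.005,\qquad\|E_k\|\le1+\eps,\qquad\|E^{-1}\|\le(1-\eps)^{-1}.
\]
Let $\nu$ be the degree of the minimal polynomial of $r_0$ with respect to $E$. Since $E-I$ is invertible, this polynomial does not vanish at $1$, and it is also the minimal polynomial of $z_0$. If $qm\ge\nu$, then $\mu_m=0$, and $r_{(q+1)m}=0$ by Theorem~\ref{thm:krylov}. So we only consider $m$ with $qm<\nu$.

We compare the method with the plain iteration through
\[
    T_0=I,\qquad T_{k+1}=E_kT_kE^{-1},\qquad\text{so that}\qquad r_k=T_kE^kr_0 .
\]
These matrices are analogues of the wave operators of scattering theory, and controlling them by square-summable local quantities is in the spirit of \cite{kato}. We will show that $T_{(q+1)m}$ is nearly a partial isometry and find its kernel.

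\paragraph{Step 1: exact identities.}
The range of $T_k-T_{k+1}$ lies in $\R z_k$. Indeed $T_1=T_0$, and if the claim holds for $k$, then $E_{k+1}z_k=0$ gives
\[
    T_{k+1}-T_{k+2}=(E_kT_k-E_{k+1}T_{k+1})E^{-1}=(E_k-E_{k+1})T_kE^{-1},
\]
whose range lies in $\R z_{k+1}$. Lemma~\ref{lem:structure}(ii) also shows that $z_k$ is in the range of $T_k=E_{k-1}\cdots E_0E^{-k}$. Hence the ranges of the $T_k$ decrease, and the range of $T_k$ contains every $z_i$ with $i\ge k$.

We group the steps into blocks. With $k_j=j(q+1)$, put
\begin{gather*}
    A_j=E_{k_j},\qquad B_j=E_{k_j+q},\qquad L_j=T_{k_j},\qquad M_j=T_{k_j+1},\qquad\cV_j=\operatorname{range}L_j,\\
    \cZ_{j,i}=\cZ(k_j,k_j+iq),\qquad\cU_j=\cZ_{j,1},\qquad\cU_j'=\cZ(k_j+1,k_{j+1}),\qquad\cU'_{-1}=\{0\}.
\end{gather*}
Then $\cZ_{j,i}\subset\cV_j$ and $\cU_j+\cU_j'\subset\cZ_{j,2}$. Lemma~\ref{lem:structure} and \eqref{eq:proj} give
\begin{equation}\label{eq:blocks}
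    A_j\cU_j=\cU_j',\qquad B_j\cU_j=\{0\},\qquad B_j\cZ_{j,i+1}=\cZ_{j+1,i},\qquad A_{j+1}=B_j(I-\Pi_{\cU_j'}).
\end{equation}
Define the matrices
\[
    a_j=\Pi_{\cU_j}L_j,\quad b_j=\Pi_{\cU_j'}M_j,\quad c_j=\Pi_{\cU_j'}L_{j+1},\quad s_j=L_j-M_j,\quad t_j=M_j-L_{j+1}.
\]
The range of $s_j$ lies in $\cU_j$ and that of $t_j$ in $\cU_j'$. In particular $c_j=b_j-t_j$.

Both $L_j$ and $M_j$ differ from $T_{k_j+q}$ by a matrix with range in $\cU_j$. Therefore
\begin{equation}\label{eq:L}
    L_{j+1}E=B_jL_j=B_jM_j,\qquad M_jE=A_jL_j .
\end{equation}
Since $A_{j+1}t_j=0$, we also have $M_{j+1}E=A_{j+1}M_j$. Subtracting these relations yields
\begin{equation}\label{eq:st}
    s_0=0,\qquad s_{j+1}E=B_jb_j,\qquad t_jE=(A_j-B_j)L_j .
\end{equation}

\paragraph{Step 2: the induction hypothesis and its consequences.}
Consider the statement
\begin{equation}\tag{$\mathrm H_j$}
    \|(A_j-I)v\|\le2\eps\|v\|\qquad\text{for all }v\in\cV_j .
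\end{equation}
It holds for $j=0$. Fix $m\ge1$ with $qm<\nu$, and assume $(\mathrm H_j)$ for all $j<m$. We will prove both \eqref{eq:twosided} and $(\mathrm H_m)$.

Let $j<m$ and $\delta=\sqrt{6\eps}$. We first establish three estimates:
\begin{align}
    \|\Pi_{\cU_j}-\Pi_{\cU_j'}\|&\le2\eps,\label{eq:g1}\\
    \|\Pi_{\cU'_{j-1}}v\|&\le\delta\|v\|&&\text{for }v\in\cV_j,\label{eq:g2}\\
    \|(A_j-B_j)y\|&\le0.18\,\|\Pi_{\cU'_{j-1}}y\|&&\text{for }y\perp\cU_j.\label{eq:g3}
\end{align}

By $(\mathrm H_j)$, the matrix $A_j$ maps $\cU_j$ bijectively onto $\cU_j'$, and each unit vector of $\cU_j$ is within $2\eps$ of $\cU_j'$. The two spaces have equal dimension, so \eqref{eq:g1} follows.

Since $A_j$ vanishes on $\cU'_{j-1}$, every $v\in\cV_j$ satisfies
\[
    (1-2\eps)\|v\|\le\|A_jv\|\le(1+\eps)\|v-\Pi_{\cU'_{j-1}}v\| .
\]
This gives \eqref{eq:g2}, because $(1-2\eps)^2/(1+\eps)^2\ge1-6\eps$.

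For \eqref{eq:g3}, use \eqref{eq:proj} to write $A_j-B_j=\sum_i(E_i\hat v_i)\hat v_i^T$, where $k_j\le i<k_j+q$. The same relation gives the telescoping identity
\[
    \sum_i(E_i\hat v_i)(E_i\hat v_i)^T=A_jA_j^T-B_jB_j^T,
\]
familiar from the Kaczmarz method \cite{km}. So the matrix with columns $E_i\hat v_i$ has norm at most $1+\eps$.

Next, write $\hat v_i=u+w$ with $u\in\cZ(k_j,i+1)\subset\cU_j$ and $w\in\cZ(i+1-q,k_j)\subset\cU'_{j-1}$. By construction $\hat v_i\perp w$. Thus $\|u\|^2\le1+\|w\|^2$, and \eqref{eq:g2} gives $\|w\|^2=-u^Tw\le\delta\|u\|\|w\|$. Hence $\|w\|^2\le\delta^2/(1-\delta^2)$. For $y\perp\cU_j$ we have $|\hat v_i^Ty|\le\|w\|\,\|\Pi_{\cU'_{j-1}}y\|$. This proves \eqref{eq:g3}, since
\[
    (1+\eps)\sqrt{q\delta^2/(1-\delta^2)}\le1.005\sqrt{0.03/0.97}<0.18 .
\]

\paragraph{Step 3: size of the increments.}
Let $a$ be the $md\times d$ matrix obtained by stacking $a_0,\dots,a_{m-1}$. Define $b,c,s,t$ in the same way, and set
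\[
    \Lambda=\max\{\|a\|,\|b\|,\|L_m\|\}.
\]
By \eqref{eq:blocks} and \eqref{eq:g1}, $\|B_j\Pi_{\cU_j'}\|\le2\eps(1+\eps)$. With \eqref{eq:st}, this gives
\begin{equation}\label{eq:s}
    \|s\|\le\frac{2\eps(1+\eps)}{1-\eps}\|b\|\le3\eps\Lambda .
\end{equation}
Again by \eqref{eq:st},
\[
    (t_j-a_j)E=(A_j-I)a_j+a_j(I-E)+(A_j-B_j)(L_j-a_j).
\]
For any $x$, the vector $(L_j-a_j)x$ is orthogonal to $\cU_j$. By \eqref{eq:g2}, its projection on $\cU'_{j-1}$ has norm at most $\|c_{j-1}x\|+\delta\|a_jx\|$, where $c_{-1}=0$. Using $(\mathrm H_j)$ and \eqref{eq:g3}, and stacking over $j$, we get
\begin{equation}\label{eq:ta}
    \|t-a\|\le\frac{3\eps\Lambda+0.18(\|c\|+\delta\Lambda)}{1-\eps}\le\frac15\|c\|+\sqrt\eps\,\Lambda .
\end{equation}
Since $\|c\|\le\Lambda+\|t\|$ and $\sqrt\eps\le0.071$, it follows that $\|t\|\le1.6\Lambda$ and $\|s+t\|\le1.7\Lambda$.

\paragraph{Step 4: $a$ is close to $b$.}
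Fix a unit vector $x$. For $i\ge1$, set
\[
    \psi_{j,i}=\|\Pi_{\cZ_{j,i}}L_jx\|,\qquad\Psi_i=\Big(\sum_{j<m}\psi_{j,i}^2\Big)^{1/2}.
\]
The sequence $(\Psi_i)$ is nondecreasing and bounded. Moreover $\Psi_1\le\Lambda$ and $\psi_{m,i}\le\Lambda$. We need to bound $\Psi_2$ by a multiple of $\Lambda$ that does not depend on $m$.

Let $j<m$, let $f\in\cZ_{j,i+1}$ be a unit vector, and put $f'=f-\Pi_{\cU_j}f$. Then
\[
    f=\Pi_{\cU_j}f+B_jf'+(I-B_j)f' .
\]
The second term lies in $\cZ_{j+1,i}$ and has norm at most $1.005$. The third lies in $\cZ_{j,i+1}+\cZ_{j+1,i}\subset\cZ_{j,i+2}$. By $(\mathrm H_j)$, \eqref{eq:g2} and \eqref{eq:g3}, its norm is at most $2\eps+0.18\delta\le0.05$.

Take the inner product with $L_jx$, writing $L_j=L_{j+1}+s_j+t_j$ in the second term, and maximize over $f$. This gives
\[
    \psi_{j,i+1}\le\psi_{j,1}+1.005\big(\psi_{j+1,i}+\|(s_j+t_j)x\|\big)+0.05\,\psi_{j,i+2}.
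\]
Taking Euclidean norms over $j<m$, we find
\[
    \Psi_{i+1}\le\Lambda+1.005(\Psi_i+\Lambda+1.7\Lambda)+0.05\Psi_{i+2}\le1.005\Psi_i+0.05\Psi_{i+2}+3.8\Lambda .
\]
Multiply by $2^{-i}$ and sum over $i\ge1$. The finite number $S=\sum_{i\ge1}2^{-i}\Psi_{i+1}$ satisfies
\[
    S\le0.5025(\Lambda+S)+0.1S+3.8\Lambda ,
\]
so $\Psi_2\le S\le11\Lambda$.

Since $\cU_j+\cU_j'\subset\cZ_{j,2}$, we have
\[
    b_j-a_j=(\Pi_{\cU_j'}-\Pi_{\cU_j})\Pi_{\cZ_{j,2}}L_j-\Pi_{\cU_j'}s_j .
\]
Together with \eqref{eq:g1} and \eqref{eq:s}, this yields
\begin{equation}\label{eq:ba}
    \|b-a\|\le25\eps\Lambda\le1.8\sqrt\eps\,\Lambda .
\end{equation}
Finally $c=(b-a)-(t-a)$, so \eqref{eq:ta} and \eqref{eq:ba} give
\begin{equation}\label{eq:c}
    \|c\|\le3.5\sqrt\eps\,\Lambda .
\end{equation}

\paragraph{Step 5: the energy identity.}
The vectors $L_jx$ and $M_jx$ differ only along $\cU_j$, while $M_jx$ and $L_{j+1}x$ differ only along $\cU_j'$. Hence
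\[
    \|L_jx\|^2-\|L_{j+1}x\|^2=\|a_jx\|^2-\|(a_j-s_j)x\|^2+\|b_jx\|^2-\|c_jx\|^2 .
\]
Define $Jx=(L_mx,bx)$. Summing over $j<m$ and using $L_0=I$, we obtain
\[
    \|Jx\|^2-\|x\|^2=\|cx\|^2-2(ax)^T(sx)+\|sx\|^2 .
\]
By \eqref{eq:s} and \eqref{eq:c}, the right side has modulus at most $19\eps\Lambda^2\|x\|^2$. This bounds $\|b\|$ and $\|L_m\|$, and \eqref{eq:ba} then bounds $\|a\|$:
\[
    \Lambda\le\sqrt{1+19\eps\Lambda^2}+25\eps\Lambda .
\]
Thus $(0.875^2-0.095)\Lambda^2\le1$, so $\Lambda^2\le1.5$. We conclude that for all $x$,
\begin{equation}\label{eq:J}
    (1-30\eps)\|x\|^2\le\|Jx\|^2\le(1+30\eps)\|x\|^2 .
\end{equation}

\paragraph{Step 6: conclusion.}
By \eqref{eq:L}, $L_m=B_{m-1}\cdots B_0E^{-m}$. By \eqref{eq:blocks}, this matrix vanishes on $E^m\cZ(0,qm)$, which has dimension $qm$ because $qm<\nu$. Hence $\dim\cV_m\le d-qm$.

By \eqref{eq:J}, the map $J$ is injective from $\R^d$ into $\cV_m\times\cU_0'\times\dots\times\cU_{m-1}'$. Each $\cU_j'$ has dimension at most $q$. So $J$ is onto this product, $\dim\cV_m=d-qm$, and
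\[
    \ker L_m=E^m\cZ(0,qm).
\]
In particular, for every $v\in\cV_m$ there is $x_v$ with
\begin{equation}\label{eq:lift}
    L_mx_v=v,\qquad bx_v=0,\qquad(1-30\eps)\|x_v\|^2\le\|v\|^2 .
\end{equation}

By \eqref{eq:L} and \eqref{eq:st}, $A_mL_m=L_mE-B_{m-1}b_{m-1}$. Applying this to $x_v$ gives $(A_m-I)v=L_m(E-I)x_v$. Hence
\[
    \|(A_m-I)v\|\le\eps\sqrt{\frac{1+30\eps}{1-30\eps}}\,\|v\|\le2\eps\|v\|,
\]
which is $(\mathrm H_m)$.

It remains to prove \eqref{eq:twosided}. Take $v=r_{k_m}=L_mE^{k_m}r_0$. By Lemma~\ref{lem:structure}(iv), its preimage under $L_m$ is
\[
    E^m\big(E^{qm}r_0+\cZ(0,qm)\big)=\{E^mp(E)r_0:p\in\cP_{qm}\}.
\]
The smallest norm in this set is $\mu_m$. The upper bound in \eqref{eq:twosided} follows from $\|L_m\|^2\le1+30\eps$. The lower bound follows from \eqref{eq:lift} and $\mu_m\le\|x_v\|$. This completes the induction. \qed

\subsection{Proof of Theorem~\ref{thm:rate}}\label{app:rate}

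The case $k=0$ is trivial, so let $k=(q+1)m$ with $m\ge1$. Put $\lambda_-=1-\beta$ and $\lambda_+=1-\beta\kappa$. Under \eqref{eq:sym}, $E$ ranges over all symmetric matrices with spectrum in $[\lambda_-,\lambda_+]$. There is no breakdown, and Theorem~\ref{thm:twosided} applies with $30\eps\le0.15$. Since $\sqrt{0.85}>0.9$ and $15\sqrt{1.15}<17$, it suffices to prove
\begin{equation}\label{eq:goal}
    \tau^k\le\sup\frac{\mu_m}{\|r_0\|_2}\le15\,\tau^k .
\end{equation}
This is a Chebyshev problem with the varying weight $\lambda^m$. We use the standard conformal-mapping approach to such problems (see \cite{safftotik} for the general theory) and give the details.

Let $\sigma=(\sqrt{\lambda_-}+\sqrt{\lambda_+})^2/4$, so that $\sigma\ge0.995$ and $0<\omega\le0.005$. Define
\[
    \varphi(\zeta)=\sigma(1+\omega\zeta)(1+\omega/\zeta)
    =\frac{\lambda_++\lambda_-}2+\frac{\lambda_+-\lambda_-}4\Big(\zeta+\frac1\zeta\Big),
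    \qquad
    h(\zeta)=\left(\frac{\zeta^q}{\sigma(1+\omega/\zeta)^2}\right)^m .
\]
The function $\varphi$ maps the unit circle onto $[\lambda_-,\lambda_+]$, and $\varphi(\xi)=\varphi(1/\xi)=1$. The function $h$ is analytic and zero-free for $|\zeta|>\omega$, with a pole of order $qm$ at infinity. From
\[
    \varphi(\zeta)^mh(\zeta)=\Big(\zeta^q\,\frac{1+\omega\zeta}{1+\omega/\zeta}\Big)^m
\]
we read off
\begin{equation}\label{eq:h}
    |\varphi^mh|=1\ \text{ on }|\zeta|=1,\qquad h(1/\xi)=\tau^{-k}.
\end{equation}

\paragraph{Lower bound.}
Let $p\in\cP_{qm}$. The function $F(\zeta)=p(\varphi(\zeta))/h(1/\zeta)$ has a removable singularity at $0$ and is analytic on the closed unit disc. By \eqref{eq:h}, $F(\xi)=\tau^k$, and $|F|=|\varphi^m\,p\circ\varphi|$ on the unit circle.

Let $\pi$ be the image under $\varphi$ of the Poisson measure of the point $\xi$. It is a probability measure with support $[\lambda_-,\lambda_+]$, and it does not depend on $p$. The Poisson formula and the Cauchy--Schwarz inequality give
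\[
    \tau^{2k}\le\int\big(\lambda^mp(\lambda)\big)^2\,d\pi(\lambda).
\]
The integrand has degree at most $2k$, so the Gauss rule for $\pi$ with $k+1$ nodes integrates it exactly. Its nodes $\lambda_i$ lie in $[\lambda_-,\lambda_+]$, and its weights $\pi_i$ are positive with sum one. For $E=\operatorname{diag}(\lambda_i)$ and $r_0=(\sqrt{\pi_i})_i$, we get $\|r_0\|_2=1$ and $\mu_m\ge\tau^k$.

\paragraph{Upper bound.}
If $\tau^{-k}\le15$, the polynomial $p=1$ suffices. Assume $\tau^{-k}>15$.

Write $h=\sum_{i\le qm}h_i\zeta^i$, with real coefficients, and let $h_+=\sum_{i\ge1}h_i\zeta^i$. On the annulus $1/2\le|\zeta|\le3/4$,
\[
    |h|\le\Big(\frac{0.75}{0.995\cdot0.99^2}\Big)^m\le1 .
\]
Cauchy's estimate on $|\zeta|=1/2$ gives $|h_{-i}|\le2^{-i}$ for $i\ge0$. Therefore
\begin{equation}\label{eq:tail}
    |h-h_+|\le\sum_{i\ge0}(2/3)^i=3\qquad\text{for }|\zeta|\ge3/4 .
\end{equation}
There is a real polynomial $f$ of degree at most $qm$ with $f(\varphi(\zeta))=h_+(\zeta)+h_+(1/\zeta)$. By \eqref{eq:h}, \eqref{eq:tail} and $0<\lambda_-<\lambda_+<1$,
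\[
    |\lambda^mf(\lambda)|\le8\qquad\text{on }[\lambda_-,\lambda_+].
\]
We claim that $h_+(\xi)\ge-4$. If $\xi\ge3/4$, this follows from $h(\xi)>0$ and \eqref{eq:tail}. If $\xi<3/4$, it follows from the maximum principle, since $|h_+|\le4$ on $|\zeta|=3/4$. Hence
\[
    f(1)=h_+(1/\xi)+h_+(\xi)\ge\tau^{-k}-7 .
\]
Taking $p=f/f(1)\in\cP_{qm}$ gives
\[
    \frac{\mu_m}{\|r_0\|_2}\le\frac8{\tau^{-k}-7}\le15\,\tau^k ,
\]
which proves \eqref{eq:goal}.

Finally, $\|E_k\|_2\le1$ for all $k$, so $\rho_k$ is nonincreasing. The limit of $\rho_k^{1/k}$ along multiples of $q+1$ is therefore the limit of the whole sequence. \qed

\end{document}
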